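# A Short Proof of the Guarantees for Importance Weighted Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalization and sampling rate bounds of Citovsky et al. (2023) for the subset selection algorithm IWeS-V. The existing proof applies Azuma's inequality in both directions to every pair of surviving hypotheses. Ours applies Markov's inequality to a product that compares a single hypothesis with the best in class, and reads the theorem from the resulting one-sided inequality. The assumptions and constants are unchanged, and no concentration theorem is quoted. The same lemma also yields a fast sampling rate for the enhanced version of the algorithm.

## 1 Introduction

A subset selection algorithm tries to keep a small part of a labeled dataset without harming the model trained on it. Importance sampling does this by keeping each example with some probability and weighting it by the inverse of that probability. Citovsky et al. (2023) support this approach with an analysis of an algorithm called IWeS-V. Their main result is that, on a stream of $T$ examples, IWeS-V retains the best-in-class hypothesis and attains excess risk $\mathcal O(\sqrt{\log(T/\delta)/T})$, at a sampling rate controlled by a disagreement coefficient.

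The difficulty is that the weights are unbounded and depend on the past. A weighted loss difference is guaranteed to be bounded and unbiased only while both hypotheses remain in a random version space. We handle this with a product that becomes zero as soon as either hypothesis leaves. Each factor is linear in the weighted loss difference, so unbiasedness is all that is needed to bound its expectation.

Our contributions are the following:

1. We prove the generalization theorem from Markov's inequality and an elementary bound on the logarithm. The whole argument is in Appendix B.1. The sampling rate bound then follows in the usual way.
2. The argument accounts for the randomness of the version space, a point the earlier proof leaves incomplete (Appendix A).
3. As a by-product, we obtain a self-contained sampling rate bound for Enhanced-IWeS-V (Appendix B.3). The main results do not depend on it.

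### 1.1 Related Work

**Importance weighting.** The proof of Citovsky et al. (2023) follows the analysis of IWAL by Beygelzimer et al. (2009, Lemma 1 and Theorem 2). This is the closest earlier work and the simplest earlier proof we know. Comparing hypotheses only with the best in class is not new either. Beygelzimer et al. (2010, Lemma 1) do so for a different algorithm, using a two-sided Bernstein-type bound.

**Disagreement.** The disagreement coefficient is due to Hanneke (2007), and Beygelzimer et al. (2009) extended it to general losses. The label-dependent distance used below also appears in Cortes et al. (2020), and the enhanced slack comes from Cortes et al. (2019). Our passage from excess risk to sampling rate is the standard one from this line of work.

**Products and betting.** The inequality $\log(1+z)\ge z-z^2$ underlies the Prod algorithm of Cesa-Bianchi et al. (2007). Products of linear factors are the capital processes of testing by betting (Waudby-Smith and Ramdas, 2024). Karampatziakis et al. (2021) combine them with importance weights, and Kuang and Xia (2026) use them to eliminate candidates in model evaluation. We borrow this device. What we add is its use to shorten and complete the analysis of IWeS-V.

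## 2 The IWeS-V Algorithm

Let $\mathcal H$ be a finite class of functions $\mathcal X\to\mathcal Z$, and let $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ be a loss. The examples $(x_1,y_1),\dots,(x_T,y_T)$ are drawn i.i.d. from a distribution $\mathcal D$. Write $\ell_t(h)=\ell(h(x_t),y_t)$ and $L(h)=\mathbb E[\ell_t(h)]$, and let $h^*$ be any minimizer of $L$ over $\mathcal H$. For $\delta\in(0,1)$, put

$$A=\log\frac{2T(T+1)|\mathcal H|^2}{\delta},\qquad \Delta_t=\sqrt{\frac{8A}{t}},\qquad \Delta_0=\infty .$$

**Algorithm 1 (IWeS-V).** Set $\mathcal H_1=\mathcal H$. For $t=1,\dots,T$:

1. Receive $(x_t,y_t)$ and set $p_t=\max_{f,g\in\mathcal H_t}\big(\ell_t(f)-\ell_t(g)\big)$.
2. Draw $Q_t\sim\mathrm{Bernoulli}(p_t)$. If $Q_t=1$, select the example with weight $1/p_t$.
3. With $L_t(h)=\frac1t\sum_{s\le t}\frac{Q_s}{p_s}\ell_s(h)$ and the convention $0/0=0$, set
$$\mathcal H_{t+1}=\Big\{h\in\mathcal H_t:\ L_t(h)\le\min_{g\in\mathcal H_t}L_t(g)+\Delta_t\Big\}.$$

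Return $h_T\in\arg\min_{h\in\mathcal H_T}L_T(h)$.

We let $\mathcal F_t$ denote the history of examples and coins through round $t$, so $\mathcal H_t$ is determined by $\mathcal F_{t-1}$. The output belongs to $\mathcal H_T$, as the original proof also assumes. Appendix A shows that the theorem fails without this.

## 3 Theoretical Guarantees

This section states the three theorems from Section 4 of Citovsky et al. (2023). Appendix B contains the proofs.

### 3.1 Generalization bound

**Theorem 3.1.** With probability at least $1-\delta$, for every $t\in\{1,\dots,T\}$,

$$h^*\in\mathcal H_t\qquad\text{and}\qquad L(f)-L(g)\le2\Delta_{t-1}\quad\text{for all }f,g\in\mathcal H_t .$$

In particular, $L(h_T)-L(h^*)\le2\Delta_{T-1}$.

The proof rests on a single chain of inequalities. With high probability, whenever $h$ and $h^*$ both lie in $\mathcal H_t$,

$$0\ \le\ L(h)-L(h^*)\ \le\ L_t(h)-L_t(h^*)+\Delta_t. \tag{1}$$

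Comparing the two ends shows that $h$ cannot eliminate $h^*$. If $h$ survives the round, the right end is at most $2\Delta_t$. These are the two claims of the theorem.

The opposite tail and the pairs that do not involve $h^*$ are therefore unnecessary. Azuma's inequality is unnecessary too, because (1) follows directly from Markov's inequality and a union bound.

### 3.2 Sampling rate bounds

**Definition 3.1.** Let $d_h(x,y)=|\ell(h(x),y)-\ell(h^*(x),y)|$ and $\bar d_h(x)=\max_{y}d_h(x,y)$. Define the balls

$$\mathcal B_{\rm S}(r)=\{h\in\mathcal H:\mathbb E\,d_h\le r\},\qquad \mathcal B_{\rm AL}(r)=\{h\in\mathcal H:\mathbb E\,\bar d_h\le r\}.$$

The disagreement coefficients for subset selection and for active learning are

$$\theta_{\rm S}=\sup_{r>0}\frac1r\,\mathbb E\max_{h\in\mathcal B_{\rm S}(r)}d_h,\qquad \theta_{\rm AL}=\sup_{r>0}\frac1r\,\mathbb E\max_{h\in\mathcal B_{\rm AL}(r)}\bar d_h .$$

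**Theorem 3.2.** On the event of Theorem 3.1, and hence with probability at least $1-\delta$,

$$\sum_{t=1}^T\mathbb E[p_t\mid\mathcal F_{t-1}]\ \le\ \theta_{\rm S}\big(4L(h^*)T+25\sqrt{AT}\big).$$

For fixed $\mathcal H$, this is the bound $\mathcal O\big(\theta_{\rm S}(L(h^*)T+\sqrt{T\log(T/\delta)})\big)$ of Citovsky et al. (2023).

The corresponding bound for IWAL has $K_\ell\theta_{\rm AL}$ in place of $\theta_{\rm S}$. Here the slope asymmetry $K_\ell\ge1$ is the least constant such that

$$\max_{y'}|\ell(z,y')-\ell(z',y')|\le K_\ell\,|\ell(z,y)-\ell(z',y)|\qquad\text{for all }z,z',y .$$

The last theorem shows that the bound for IWeS-V is never worse.

**Theorem 3.3.** If $K_\ell<\infty$, then $\theta_{\rm S}\le K_\ell\,\theta_{\rm AL}$.

## 4 Conclusion

The guarantees of IWeS-V follow from a one-sided comparison of each hypothesis with $h^*$, kept up only while both survive. The comparison uses just two properties of the algorithm: the version spaces shrink, and $p_t$ dominates the loss differences within $\mathcal H_t$. It therefore also applies to the sampling probabilities of IWAL and to data-dependent slacks.

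---

# Supplementary Material

## A Extended Algorithmic Details

Algorithm 1 uses the i.i.d. stream from Section 4 of Citovsky et al. (2023) and the indexing of their Algorithm 2. Their pseudocode takes the final minimum over a set written $H$, while their proof uses $h_T\in\mathcal H_T$. We minimize over $\mathcal H_T$, as Cortes et al. (2020) do. Beygelzimer et al. (2010) already remarked that the analysis of IWAL covers only outputs from the version space. The following example, which our proofs do not use, shows that this restriction is needed.

**Example.** Let $\mathcal X=\{1,2,3\}$ have masses $\frac14,\frac14,\frac12$. Take a constant label, the zero-one loss and $\delta=\frac14$. Let $\mathcal H=\{f_1,f_2,f_3\}$, where $f_i$ errs exactly at the point $i$.

Both $f_1$ and $f_2$ are optimal, so Theorem 3.1 applies to each. With probability at least $\frac12$, both survive throughout and $f_3$ is removed within $\mathcal O(\log T)$ rounds. On this event, points 1 and 2 are always selected and point 3 is selected only $\mathcal O(\log T)$ times, all with weight one. By the law of large numbers, $f_3$ minimizes $L_T$ over all of $\mathcal H$ with probability at least $\frac12-o(1)$. Yet its excess risk is $\frac14$.

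The example also shows why the randomness of $\mathcal H_t$ needs attention. The earlier proof picks $f,g$ from the version space and treats their centered weighted loss differences as a martingale difference sequence. The union bound needs this property for a pair fixed in advance, and then it can fail. Once $\mathcal H_t=\{f_1,f_2\}$, the variable $\frac{Q_t}{p_t}(\ell_t(f_3)-\ell_t(f_1))$ has conditional mean $-\frac14$, whereas $L(f_3)-L(f_1)=\frac14$. A stopping argument would repair that proof. In ours, the indicators in the product do this job.

## B Proofs of the Theoretical Guarantees

### B.1 Proofs for Section 3.1

Fix $h\in\mathcal H$, let $\varepsilon=L(h)-L(h^*)\in[0,1]$, and put

$$X_s=\frac{Q_s}{p_s}\big(\ell_s(h)-\ell_s(h^*)\big),\qquad S_t=\sum_{s\le t}X_s=t\big(L_t(h)-L_t(h^*)\big),\qquad N_t=\sum_{s\le t}Q_s .$$

The events $E_s=\{h,h^*\in\mathcal H_s\}$ decrease with $s$, and $E_s$ is determined by $\mathcal F_{s-1}$. On $E_s$ we have $|\ell_s(h)-\ell_s(h^*)|\le p_s$, so

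$$|X_s|\le Q_s\qquad\text{and}\qquad\mathbb E[X_s\mid\mathcal F_{s-1}]=\varepsilon\qquad\text{on }E_s. \tag{2}$$

For the equality, average first over the coin and then over the example. When $p_s=0$, both $X_s$ and the loss difference vanish.

**Lemma B.1.** For $1\le t\le T$, $a>0$ and $0<\lambda\le\frac12$,

$$\Pr\big[E_t\text{ and }t\varepsilon>S_t+\lambda N_t+a/\lambda\big]\le e^{-a}.$$

*Proof.* Let

$$W=\prod_{s=1}^t\mathbf 1_{E_s}\,(1-\lambda X_s).$$

By (2), the $s$-th factor is nonnegative and has mean at most $1-\lambda\varepsilon$ given $\mathcal F_{s-1}$. Hence $\mathbb E W\le(1-\lambda\varepsilon)^t\le e^{-\lambda t\varepsilon}$.

For $|v|\le\frac12$ we have $\log(1-v)\ge-v-\frac12\sum_{k\ge2}|v|^k\ge-v-v^2$. On $E_t$ all the indicators equal one and $X_s^2\le Q_s$, so $W\ge e^{-\lambda S_t-\lambda^2N_t}$. The event in the lemma thus forces $W>e^{a}e^{-\lambda t\varepsilon}$, and Markov's inequality gives the claim. ∎

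*Proof of Theorem 3.1.* For fixed $h$ and $t$, the probability that $E_t$ holds and (1) fails is at most $e^{-A}$:

- If $\Delta_t\ge2$, this cannot happen, since $\varepsilon\le1$ and $S_t\ge-t$ on $E_t$.
- If $\Delta_t<2$, apply Lemma B.1 with $\lambda=\Delta_t/4$ and $a=A=t\Delta_t^2/8$. Then $\lambda N_t+a/\lambda\le t\Delta_t/4+t\Delta_t/2\le t\Delta_t$.

Since $T|\mathcal H|e^{-A}\le\delta$, with probability at least $1-\delta$ inequality (1) holds for all $t\le T$ and all $h$ with $h,h^*\in\mathcal H_t$. We work on this event.

If $h^*\in\mathcal H_t$, then (1) gives $L_t(h^*)\le L_t(h)+\Delta_t$ for all $h\in\mathcal H_t$, so $h^*\in\mathcal H_{t+1}$. Thus $h^*$ is never removed.

Every $f\in\mathcal H_{t+1}$ therefore satisfies $L_t(f)\le L_t(h^*)+\Delta_t$. For any $g\in\mathcal H$, (1) now gives

$$L(f)-L(g)\le L(f)-L(h^*)\le2\Delta_t .$$

The claim for $\mathcal H_1$ is trivial, and the claim for $h_T$ follows from $h_T\in\mathcal H_T$. ∎

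### B.2 Proofs for Section 3.2

These two deductions follow Beygelzimer et al. (2009) and Citovsky et al. (2023). We include them for completeness.

*Proof of Theorem 3.2.* Suppose every $h\in\mathcal H_t$ has excess risk at most $\eta>0$. Losses are nonnegative, so $\mathbb E\,d_h\le L(h)+L(h^*)\le2L(h^*)+\eta$. That is, $\mathcal H_t\subseteq\mathcal B_{\rm S}(2L(h^*)+\eta)$. Since $p_t\le2\max_{h\in\mathcal H_t}d_h(x_t,y_t)$, the definition of $\theta_{\rm S}$ gives

$$\mathbb E[p_t\mid\mathcal F_{t-1}]\le\theta_{\rm S}\big(4L(h^*)+2\eta\big). \tag{3}$$

Take $\eta=1$ for $t=1$, and $\eta=2\Delta_{t-1}$ for $t\ge2$ by Theorem 3.1. Summing over $t$ proves the bound, because $2+4\sum_{t=1}^{T-1}\Delta_t\le2+8\sqrt{8AT}\le25\sqrt{AT}$. ∎

*Proof of Theorem 3.3.* Pointwise, $d_h\le\bar d_h\le K_\ell d_h$. The second inequality gives $\mathcal B_{\rm S}(r)\subseteq\mathcal B_{\rm AL}(K_\ell r)$. The first then gives, for every $r>0$,

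$$\mathbb E\max_{h\in\mathcal B_{\rm S}(r)}d_h\le\mathbb E\max_{h\in\mathcal B_{\rm AL}(K_\ell r)}\bar d_h\le\theta_{\rm AL}K_\ell\,r .\qquad ∎$$

### B.3 Extension to Enhanced-IWeS-V

The proof of Theorem 3.1 bounded $N_t$ by $t$. Keeping $N_t$ lets Lemma B.1 handle the enhanced algorithm from the appendix of Citovsky et al. (2023). This is Algorithm 1 with the slack

$$\Delta_t=\frac2t\big(\sqrt{P_t}+6\sqrt{B_t}\big)\sqrt\Gamma,$$

where

$$P_t=\sum_{s\le t}p_s,\qquad B_t=\log\frac{(3+t)t^2}{\delta},\qquad\Gamma=\log\frac{8T^2|\mathcal H|^2\log T}{\delta}.$$

We read their sum of probabilities as ending at the current round. Lemma B.1 still holds, because the version spaces still shrink and are determined by the past. Write $\theta=\theta_{\rm S}$, $L^*=L(h^*)$ and $R_t=\sum_{s\le t}\mathbb E[p_s\mid\mathcal F_{s-1}]$.

**Theorem B.2.** Let $T\ge3$. With probability at least $1-\delta$, Enhanced-IWeS-V has $h^*\in\mathcal H_T$ and

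$$R_T\le4\theta L^*T+\mathcal O\big(\theta^{3/2}\sqrt{L^*T\,\Gamma}+\theta^2\,\Gamma\log^2T\big),$$

where the implied constant is absolute.

For fixed $\theta$ and $\mathcal H$, the lower-order terms have the order stated by Citovsky et al. (2023). Their statement has the leading term $\theta L^*T$, while their proof gives $4\theta L^*T$. The coefficient 1 is not attainable. In the example of Appendix A with $\mathcal H=\{f_1,f_2\}$, we have $\theta=1$ and $L^*=\frac14$. Both hypotheses survive with probability at least $\frac12$, and then $R_T=T/2=2\theta L^*T$.

*Proof.* If $\mathbb E\,d_h=0$ for all $h$, then almost surely $p_t=0$ for all $t$, and the claim is trivial. Otherwise, taking $r=\mathbb E\,d_h>0$ in Definition 3.1 shows that $\theta\ge1$. We first establish three bounds, each for all $1\le t<T$.

(i) *Whenever $h,h^*\in\mathcal H_t$, we have $t\varepsilon\le S_t+2\sqrt{\Gamma\max(N_t,4\Gamma)}$.*

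Apply Lemma B.1 with $a=\Gamma$ and $\lambda=\sqrt{\Gamma/\max(n,4\Gamma)}$ for each $n\in\{0,\dots,T-1\}$, and then take $n=N_t$. The total failure probability is at most $T^2|\mathcal H|e^{-\Gamma}\le\delta/8$.

(ii) *$P_t\le2R_t+\Gamma$.*

Since $e^p\le1+2p$ on $[0,1]$, successive conditioning gives $\mathbb E\,e^{P_t-2R_t}\le1$. By Markov's inequality, the total failure probability is at most $Te^{-\Gamma}\le\delta/8$.

(iii) *$\sqrt{N_t}\le\sqrt{P_t}+6\sqrt{B_t}$.*

For $0<\lambda\le1$, the average of $e^{\lambda Q_s}$ over the coin is $1+p_s(e^\lambda-1)\le e^{(\lambda+\lambda^2)p_s}$. As in (ii), $N_t\le(1+\lambda)P_t+b/\lambda$ except with probability $e^{-b}$. Use this with $b=9B_t$ and $\lambda=\sqrt{b/n}$ for each integer $n\in[b,t]$. The total failure probability is at most

$$\sum_{t\ge1}te^{-B_t}=\sum_{t\ge1}\frac{\delta}{t(t+3)}=\frac{11\delta}{18}.$$

If $N_t\le\max(P_t,b)$, the claim is immediate. Otherwise $n=N_t$ gives $N_t\le P_t+2\sqrt{bN_t}$, and we divide by $\sqrt{N_t}$.

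All three bounds hold together with probability at least $1-\delta$, and we work on that event. By (iii), $2\sqrt{\Gamma N_t}\le t\Delta_t$. Whenever $h,h^*\in\mathcal H_t$, we also have $-S_t\le2\sqrt{\Gamma N_t}$. This follows from (i) if $N_t\ge4\Gamma$, and from $|S_t|\le N_t$ otherwise. Hence $h^*$ is never removed.

By (i), every $h\in\mathcal H_{t+1}$ then has excess risk at most $2\Delta_t+4\Gamma/t$. Combining this with (3), (ii) and $B_t\le2\Gamma$, we obtain

$$R_{t+1}-R_t\le4\theta L^*+\frac{C\theta}{t}\big(\sqrt{\Gamma R_t}+\Gamma\big)$$

for an absolute constant $C$.

Let $M=\max_{0\le t\le T}(R_t-4\theta L^*t)\ge0$, so that $\sqrt{R_t}\le2\sqrt{\theta L^*t}+\sqrt M$. Summing the last display and using $R_1\le1$ gives

$$M\le1+4C\theta^{3/2}\sqrt{L^*T\,\Gamma}+2C\theta\big(\sqrt{\Gamma M}+\Gamma\big)\log T .$$

Finally, $2C\theta\sqrt{\Gamma M}\log T\le M/2+2C^2\theta^2\,\Gamma\log^2T$. Moving $M/2$ to the left and using $R_T\le4\theta L^*T+M$ proves the theorem. ∎
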